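# Exact Worst-Case Performance of Iterative Algorithms Under Separate Sector and Slope Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control synthesis identifies gradient descent as the best linear time-invariant algorithm for sector-bounded gradients, and the triple momentum method as the best for slope-restricted gradients. We show that these are the two ends of a single result that holds for all deterministic first-order algorithms. We consider $m$-strongly convex functions whose gradient is $\Lambda$-Lipschitz and lies in the sector $(m,L)$, for any $m<L\le\Lambda$. For every number of iterations, and in sufficiently large dimension, we determine the smallest achievable worst-case distance to the minimizer exactly, through an explicit linear matrix inequality. The optimal convergence rate has a closed form and is attained by a time-invariant algorithm with at most two states.

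## 1 Introduction

A first-order method minimizes $f:\mathbb R^d\to\mathbb R$ using values and gradients of $f$. Its worst-case speed depends on what is assumed about $f$. One common assumption is a *sector bound* about the minimizer $x^\star$:

$$\big\langle \nabla f(x)-m(x-x^\star),\;L(x-x^\star)-\nabla f(x)\big\rangle\ge0\quad\text{for all }x.\tag{1}$$

Another is a *slope restriction*:

$$f\text{ is }m\text{-strongly convex and }\nabla f\text{ is }\Lambda\text{-Lipschitz}.\tag{2}$$

Under (1), gradient descent with stepsize $\frac2{L+m}$ converges at rate $\frac{L-m}{L+m}$. Under (2), the triple momentum method [3] converges at rate $1-\sqrt{m/\Lambda}$.

Lessard and Seiler [1] used integral quadratic constraints (IQCs) [2] to search over linear time-invariant (LTI) algorithms of every finite order. They proved that the sector IQC certifies no rate better than that of gradient descent. They also found numerically that the off-by-one IQC certifies no rate better than that of triple momentum. Scherer and Ebenbauer [4] later obtained the second conclusion analytically, with Zames–Falb multipliers.

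Lower bounds that do not depend on a certificate are also known. Drori and Taylor [5] determined the exact minimax distance to the minimizer under (2), and the method ITEM [6] attains it. Guille-Escuret et al. [7] proved that gradient descent is optimal under a pair of conditions closely related to (1). More recent work treats other criteria under (2) [8], and the exact rates of particular methods [9, 10].

These results use one assumption at a time. Condition (2) implies (1) with $L=\Lambda$, but the best $L$ can be much smaller. For example, add a smoothed version of $\max(x-1,0)$ to $\frac m2x^2$. As the smoothing vanishes, $\Lambda\to\infty$ while $L$ stays bounded.

**Main contributions.** Let $\mathcal F$ be the class of functions satisfying both (1) and (2), where $0<m<L\le\Lambda$. Theorem 3 gives the exact minimax performance on $\mathcal F$ after any number of iterations. The competing algorithms may be nonlinear and adaptive, may use function values, and may have unlimited memory.

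At $\Lambda=L$, the theorem recovers the triple momentum result of [1] and the exact distance bound of [5]. For large $\Lambda$, it gives the gradient descent result of [1] for all deterministic algorithms, using only smooth strongly convex functions. In between, the optimal rate is strictly better than both known rates. To our knowledge, the case $\Lambda>L$ is new.

Section 2 develops the inequalities we need, and Section 3 states the theorem. Section 4 constructs algorithms and Section 5 constructs hard functions. Section 6 shows that the two constructions match, and Section 7 concludes.

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\succeq$ is the semidefinite order. We write $x^+:=x-\frac1\Lambda\nabla f(x)$ and

$$a:=\frac m{\Lambda-m},\qquad b:=\frac m{L-m},\qquad \delta:=\frac{\Lambda-L}{L-m},\qquad\text{so that }b=a(1+\delta).$$

**Standard facts.** We use the following results.

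- If $\phi$ is convex with 1-Lipschitz gradient, then $\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac12\|\nabla\phi(x')-\nabla\phi(x)\|^2$ [11, Thm. 2.1.5].
- If $H:\mathbb R^d\to\mathbb R$ is convex, every $x$ is uniquely $x=y+g$ with $g\in\partial H(y)$. The Moreau envelope $\phi(x)=H(y)+\frac12\|g\|^2$ is convex and has the 1-Lipschitz gradient $\nabla\phi(x)=g$.
- (Kakutani) A set-valued map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.
- If a semidefinite minimization problem is strictly feasible and bounded below, then its dual attains the same optimal value [12].

**Loop transformation.** Translate so that $x^\star=0$ and $f(x^\star)=0$. To each point $x$ associate the triple $(y,g,h)$, where

$$\phi(x):=\frac{f(x)-\frac m2\|x\|^2}{\Lambda-m},\qquad g:=\nabla\phi(x),\qquad y:=x-g,\qquad h:=\phi(x)-\tfrac12\|g\|^2.$$

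Then

$$\nabla f(x)=(\Lambda-m)(g+ax),\qquad y=(1+a)x^+.\tag{3}$$

Condition (2) says that $\phi$ is convex with 1-Lipschitz gradient. Condition (1) says that $\langle g,x\rangle\ge(1+\delta)\|g\|^2$.

**Lemma 1.** *Any two triples $(y,g,h)$ and $(y',g',h')$ of a function in $\mathcal F$ satisfy $h\ge0$ and*

$$\langle g,y\rangle\ge\delta\|g\|^2,\tag{4a}$$
$$\langle g,y\rangle\ge h+\tfrac\delta2\|g\|^2,\tag{4b}$$
$$\langle g,y-y'\rangle\ge h-h'.\tag{4c}$$

*Proof.* Inequality (4a) restates (1), and (4c) restates the first standard fact. Applying (4c) with the minimizer's triple $(0,0,0)$ in the first position shows that every $h$ is nonnegative.

By (1), $\|\nabla\phi(x')\|\le\|x'\|/(1+\delta)$ for all $x'$. Integrating along rays gives $\phi(x')\le\frac{\|x'\|^2}{2(1+\delta)}$. Combine this with $\phi(x')\ge\phi(x)+\langle g,x'-x\rangle$ at $x'=(1+\delta)g$ to obtain (4b). ∎

Inequality (4b) is the one used in [13] for convex functions with a quadratic upper bound.

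**Interpolation.** We also need to build a function from data, in the spirit of [14]. Given triples $(y_j,g_j,h_j)$ for $j<k$, define

$$c_j:=\langle g_j,y_j\rangle-h_j-\tfrac\delta2\|g_j\|^2,\qquad \mathcal P_k:=\{(0,0,0)\}\cup\{(s,\,sg_j,\,c_j):j<k,\ 0\le s\le1\}.$$

We call $\lambda=(s,p,c)\in\mathcal P_k$ a *piece*, and attach to it the affine function

$$\ell_\lambda(y):=\langle p,y\rangle-\tfrac\delta2\|p\|^2-c.$$

The set $\mathcal P_k$ is compact. If it contains $(s,p,c)$, then it contains $(ts,tp,c)$ for all $t\in[0,1]$.

**Lemma 2.** *Suppose $c_i\ge0$ and $h_i\ge\ell_\lambda(y_i)$ for all $i<N$ and $\lambda\in\mathcal P_N$. Then some $f\in\mathcal F$ with $x^\star=0$ and $f(0)=0$ has the triple $(y_i,g_i,h_i)$ at the point $y_i+g_i$, for every $i<N$.*

*Proof.* Let $H:=\max_{\lambda\in\mathcal P_N}\ell_\lambda$. This function is convex and nonnegative, with $H(0)=0$. The piece $(1,g_i,c_i)$ has value $h_i$ at $y_i$. Hence $H(y_i)=h_i$ and $g_i\in\partial H(y_i)$.

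Suppose $(s,p,c)$ attains the maximum at a point $y$. Then $t\mapsto\ell_{(ts,tp,c)}(y)$ has nonnegative derivative at $t=1$, so $\langle p,y\rangle\ge\delta\|p\|^2$. This is a convex condition on $p$, and $\partial H(y)$ is the convex hull of the slopes of the maximizing pieces. Thus every $g\in\partial H(y)$ satisfies (4a).

Let $\phi$ be the Moreau envelope of $H$, and take $f=\frac m2\|\cdot\|^2+(\Lambda-m)\phi$. ∎

## 3 Synthesis over all algorithms

An *algorithm* knows $m,L,\Lambda$ and a point $z_0$. It makes queries $x_0,\dots,x_{N-1}$, receives $(f(x_k),\nabla f(x_k))$ after each one, and outputs a point $\hat x$. The queries and the output may be arbitrary deterministic functions of the earlier answers. The best achievable performance is

$$\mathcal R_N:=\inf_{\text{algorithms}}\ \sup\big\{\|\hat x-x^\star\|:\ f\in\mathcal F,\ \|z_0-x^\star\|\le1\big\}.$$

**The linear matrix inequality (LMI).** At step $k$, we give weights $\tau_k,\alpha_k,A_k\ge0$ to (4a), (4b), (4c), respectively. Set

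$$\begin{aligned}
E_k&:=\tau_k+\alpha_k-aA_k,&\qquad A_{k+1}&=A_k+\alpha_k,\\
C_k&:=(1+\delta)\tau_k+(1+\tfrac\delta2)\alpha_k+A_k,&B_{k+1}&=B_k+aE_k+a^2C_k,
\end{aligned}\tag{5}$$

and require

$$\begin{bmatrix}2B_k&-E_k\\-E_k&2C_k\end{bmatrix}\succeq0.\tag{6}$$

**Theorem 3.** *Let $0<m<L\le\Lambda$, $N\ge1$ and $d\ge2N+1$. Define*

$$r:=\frac{a+b+\sqrt{(a+b)^2+4a}}2,\qquad \rho:=\min\Big\{\frac1{1+r},\ \frac{L-m}{L+m}\Big\}.$$

*(i) $\mathcal R_N^2$ equals the minimum of $B_0$ over $\tau_k,\alpha_k\ge0$, subject to $A_0=0$, $B_N=1$, and (5)–(6) for $k=0,\dots,N-1$.*

*(ii) $\rho^N\le\mathcal R_N<2\rho^N$.*

*(iii) If $\Lambda\le\frac{L^2+m^2}{2m}$, then $\rho=\frac1{1+r}$. In this case, with $\beta:=\frac{\Lambda\rho^2}{\Lambda-m}$ and $x_0=z_0$, the LTI algorithm*

$$\begin{aligned}
z_{k+1}&=\rho z_k+(1-\rho)\big(x_k-\tfrac1m\nabla f(x_k)\big),\\
x_{k+1}&=\beta\big(x_k-\tfrac1\Lambda\nabla f(x_k)\big)+(1-\beta)z_{k+1}
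\end{aligned}\tag{7}$$

*satisfies $\|x_k-x^\star\|\le K\rho^k\|x_0-x^\star\|$ for all $k$ and all $f\in\mathcal F$, where $K$ depends only on $m,L,\Lambda$. If $\Lambda\ge\frac{L^2+m^2}{2m}$, then $\mathcal R_N=\big(\frac{L-m}{L+m}\big)^N$, and gradient descent attains it.*

**Discussion.** By (ii), no algorithm has a dimension-independent guarantee with rate below $\rho$, whatever proof technique is used. When $\Lambda=L$, we have $a=b$ and $\rho=1-\sqrt{m/L}$, and (7) is the triple momentum method.

Since $r$ increases with $b$, the rate $\rho$ is strictly below both $1-\sqrt{m/\Lambda}$ and $\frac{L-m}{L+m}$ whenever $L<\Lambda<\frac{L^2+m^2}{2m}$. For $(m,L,\Lambda)=(4,40,121)$, both known rates equal $9/11\approx0.818$, while $\rho\approx0.787$.

## 4 From the LMI to an algorithm

Put $F_k:=E_k+2aC_k$ and $\vartheta:=a\big(1+\frac{a+b}2\big)$. Expanding (5) gives

$$B_{k+1}-B_k=\vartheta\alpha_k+a(1+b)\tau_k.\tag{8}$$

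It also gives, for any vectors $z,g$ and $u:=g+az$,

$$B_k\|z\|^2-E_k\langle g,z\rangle+C_k\|g\|^2=B_{k+1}\|z\|^2-F_k\langle u,z\rangle+C_k\|u\|^2.\tag{9}$$

Condition (6) says that this quadratic form is nonnegative. In particular, it implies $F_k^2\le4B_{k+1}C_k$.

Consider the iteration

$$x_k=\frac{(1+a)A_k\,x_{k-1}^++E_k\,z_k}{A_k+\alpha_k+\tau_k},\qquad z_{k+1}=z_k-\frac{F_k}{2B_{k+1}}\cdot\frac{\nabla f(x_k)+m(z_k-x_k)}{\Lambda-m}.\tag{10}$$

Terms multiplied by $A_k$ are omitted when $A_k=0$, and we take $x_k=z_k$ if all three weights vanish. The form of (10) and the potential below are modeled on ITEM [6].

**Lemma 4.** *Let $f\in\mathcal F$, let $(y_k,g_k,h_k)$ be its triple at $x_k$, and put $V_k:=A_kh_{k-1}+B_k\|z_k-x^\star\|^2$. If (5), (6) and (10) hold at step $k$, with $B_{k+1}>0$, then $V_{k+1}\le V_k$.*

*Proof.* The coefficients defining $x_k$ sum to one, so we may assume $x^\star=0$. Add (4a), (4b), (4c) at $x_k$ with weights $\tau_k,\alpha_k,A_k$, using the triple at $x_{k-1}$ as the primed one. Substituting $y_k=x_k-g_k$, and then using (3) and (10), gives

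$$\begin{aligned}
A_{k+1}h_k-A_kh_{k-1}&\le\big\langle g_k,\,(A_k+\alpha_k+\tau_k)x_k-A_ky_{k-1}\big\rangle-C_k\|g_k\|^2\\
&=E_k\langle g_k,z_k\rangle-C_k\|g_k\|^2.
\end{aligned}$$

By (3), $z_{k+1}=z_k-\frac{F_k}{2B_{k+1}}u$ with $u=g_k+az_k$. Since $F_k^2\le4B_{k+1}C_k$,

$$B_{k+1}\|z_{k+1}\|^2\le B_{k+1}\|z_k\|^2-F_k\langle u,z_k\rangle+C_k\|u\|^2.$$

Add the two displays and apply (9). ∎

Because $h_{N-1}\ge0$, the output $\hat x=z_N$ shows that any solution of (5)–(6) with $A_0=0$ and $B_0>0$ satisfies

$$\mathcal R_N^2\le B_0/B_N.\tag{11}$$

## 5 Lower bounds for arbitrary algorithms

**Chains.** Fix orthonormal vectors $v_0,\dots,v_N$. A *chain* consists of real numbers $\xi_0,\dots,\xi_N$ with $\sum_j\xi_j^2=1$, together with real numbers $\gamma_0,\dots,\gamma_{N-1}$. Define

$$T_k:=\sum_{j=k}^N\xi_jv_j,\qquad w_k:=\gamma_kv_k-aT_k,$$

$$P_k:=\langle w_k,T_k\rangle,\qquad G_k:=\|w_k\|^2,\qquad\Delta_k:=aP_k+G_k,\qquad\eta_k:=\sum_{j=k+1}^{N-1}\Delta_j.$$

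The chain is *admissible* if

$$P_k-G_k\ge\delta G_k\qquad\text{and}\qquad P_k-G_k\ge\tfrac\delta2G_k+\eta_k\qquad(0\le k<N).\tag{12}$$

In that case $P_k$, $\Delta_k$ and $\eta_k$ are all nonnegative.

**Proposition 5.** *If $d\ge2N+1$, every admissible chain satisfies $\mathcal R_N\ge|\xi_N|$.*

We use a resisting oracle [15] that places the minimizer at $z_0-T_0$ and discloses one direction $v_k$ per query. Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}(v_k,\dots,v_N)$. After $k$ queries, the oracle holds triples $(y_i,g_i,h_i)$ with $y_i+g_i=x_i-x^\star$. For all $i<k$, they satisfy

$$g_i\in\operatorname{span}(v_0,\dots,v_N),\qquad \Pi_kg_i=-aT_k,\qquad\Pi_ky_i=(1+a)T_k,\tag{13a}$$

$$c_i\ge0,\qquad h_i\ge\ell_\lambda(y_i)+(1-s)^2\eta_{k-1}\quad\text{for all }\lambda=(s,p,c)\in\mathcal P_k.\tag{13b}$$

By (3), condition (13a) says that the gradients returned so far have no component along $v_k,\dots,v_N$. Condition (13b) is the hypothesis of Lemma 2 with an added margin. The key step is that both can always be maintained. Its use of a fixed point follows the classical extension argument for monotone sets [16].

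**Lemma 6.** *Let the chain be admissible and let $k<N$. Suppose that (13) holds and that $\Pi_k(x_k-x^\star)=T_k$. Then there is a triple with $y_k+g_k=x_k-x^\star$ for which (13) holds with $k+1$ in place of $k$.*

*Proof.* We drop the index $k$ from $w,P,G,\Delta,\eta$. For $\lambda=(s,p,c)\in\mathcal P_k$, write $\sigma:=1-s$ and

$$g(\lambda):=p+\sigma w,\qquad\psi_\lambda(y):=\ell_\lambda(y)+\sigma^2\eta.$$

On the compact convex set $\operatorname{conv}\{g(\lambda):\lambda\in\mathcal P_k\}$, consider the map

$$g\mapsto\operatorname{conv}\{g(\lambda):\lambda\text{ maximizes }\psi_\lambda(x_k-x^\star-g)\}.$$

Its values are nonempty and convex. Its graph is closed, by continuity and compactness. Let $g_k$ be a fixed point, and set

$$y_k:=x_k-x^\star-g_k,\qquad h_k:=\max_{\lambda\in\mathcal P_k}\psi_\lambda(y_k).$$

Thus $g_k=\mathbb E\,g(\lambda)$, where $\mathbb E$ is a weighted average over finitely many maximizing pieces. Let $\bar\sigma:=\mathbb E\,\sigma\in[0,1]$.

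By (13a), $\Pi_kp=-saT_k$. Therefore

$$\Pi_kg_k=-aT_k+\bar\sigma\gamma_kv_k,\qquad\Pi_ky_k=(1+a)T_k-\bar\sigma\gamma_kv_k.$$

Applying $\Pi_{k+1}$ gives (13a) at stage $k+1$.

We record three consequences. First, $\langle w,\gamma_kv_k\rangle=\Delta$, so

$$\langle w,y_k\rangle=(1+a)P-\bar\sigma\Delta\ge P-G.\tag{14}$$

Second, $\langle p,w\rangle=-saP\le0$, so convexity of the squared norm gives

$$\|g_k\|^2\le\mathbb E\big[\|p\|^2+\sigma^2G\big].\tag{15}$$

Third, $h_k=\mathbb E\,\psi_\lambda(y_k)$, so

$$c_k+\tfrac\delta2\|g_k\|^2=\langle g_k,y_k\rangle-h_k=\mathbb E\big[\tfrac\delta2\|p\|^2+c+\sigma\langle w,y_k\rangle-\sigma^2\eta\big].\tag{16}$$

Combining (14)–(16) with (12) yields

$$c_k\ge\mathbb E\big[\sigma(P-G)-\sigma^2(\tfrac\delta2G+\eta)\big]\ge0.$$

It remains to prove the inequalities for $h_i$ in (13b), now with margin $(1-s)^2\eta$. For old pieces, they hold at old points because $\eta\le\eta_{k-1}$, and at $y_k$ by the definition of $h_k$. So consider a new piece $(t,tg_k,c_k)$ with $t\in[0,1]$. We must show, for each $i\le k$, that

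$$J_i:=h_i-t\langle g_k,y_i\rangle+\tfrac\delta2t^2\|g_k\|^2+c_k-(1-t)^2\eta\ \ge\ 0.$$

*Case $i=k$.* By the definition of $c_k$,

$$J_k=(1-t)\Big[t\big(\langle g_k,y_k\rangle-\delta\|g_k\|^2\big)+(1-t)\big(h_k+c_k-\eta\big)\Big].$$

The piece $(0,0,0)$ shows that $h_k\ge\eta$, so the second term is nonnegative.

If $(s,p,c)$ is a maximizing piece, then $\theta\mapsto\psi_{(\theta s,\theta p,c)}(y_k)$ has nonnegative derivative at $\theta=1$. This gives $\langle p,y_k\rangle\ge\delta\|p\|^2+2s\sigma\eta\ge\delta\|p\|^2$. With (14), (12) and (15),

$$\langle g_k,y_k\rangle\ge\mathbb E\big[\delta\|p\|^2+\sigma\delta G\big]\ge\delta\|g_k\|^2.$$

Hence $J_k\ge0$.

*Case $i<k$.* Apply (13b) to the pieces $(ts,tp,c)$ and average:

$$h_i\ge\mathbb E\big[t\langle p,y_i\rangle-\tfrac\delta2t^2\|p\|^2-c+(1-ts)^2(\eta+\Delta)\big].$$

Insert this and (16) into $J_i$, and use $\langle w,y_i\rangle=(1+a)P$. The coefficient of $\|g_k\|^2$ is then $-\frac\delta2(1-t^2)$, so (15) applies. All terms containing $p$ or $c$ cancel, leaving

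$$\begin{aligned}
J_i\ge\ &\mathbb E\big[(1-t)\sigma(1+a)P-\tfrac\delta2(1-t^2)\sigma^2G\big]+\Delta\big(\mathbb E[(1-ts)^2]-\bar\sigma^2\big)\\
&+\eta\,\mathbb E\big[(1-ts)^2-\sigma^2-(1-t)^2\big].
\end{aligned}$$

The term in $\Delta$ is nonnegative, since $1-ts\ge\sigma$ and $\mathbb E[\sigma^2]\ge\bar\sigma^2$. Also,

$$(1-ts)^2-\sigma^2-(1-t)^2=\sigma(1-t)(s+st+t-1)\ge-\sigma(1-t)^2.$$

Using $\sigma^2\le\sigma$ and $(1+a)P\ge P-G$, we conclude from (12) that

$$J_i\ge(1-t)\,\bar\sigma\Big[P-G-t\,\delta G-(1-t)\big(\tfrac\delta2G+\eta\big)\Big]\ge0.\qquad∎$$

*Proof of Proposition 5.* Take $z_0=0$ and $x^\star=-T_0$, so that $\|z_0-x^\star\|=1$. We keep $v_k,\dots,v_N$ orthogonal to $x_0,\dots,x_k$, which ensures that $\Pi_k(x_k-x^\star)=T_k$. The oracle applies Lemma 6 and answers

$$f(x_k)=\tfrac m2\|x_k-x^\star\|^2+(\Lambda-m)\big(h_k+\tfrac12\|g_k\|^2\big),\qquad\nabla f(x_k)=(\Lambda-m)\big(g_k+a(x_k-x^\star)\big).$$

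By (13a), this gradient lies in $\operatorname{span}(x_k,v_0,\dots,v_k)$.

To maintain the orthogonality, suppose that the query $x_k$ has just arrived, with $k\le N-1$. Let $S:=\operatorname{span}\{x_i,v_i:i<k\}$. Then $S^\perp$ contains $v_k,\dots,v_N$, and its dimension is at least $2N+1-2k\ge N-k+2$. So some orthogonal map fixes $S$ pointwise and makes $v_k,\dots,v_N$ orthogonal to $x_k$. Apply it to $x^\star$ and to all $v_j,y_i,g_i$. It preserves (13) and the identities $y_i+g_i=x_i-x^\star$. It also preserves all earlier answers, because the earlier queries and gradients lie in $S$.

When the algorithm outputs $\hat x$, reflect $v_N$ in the same way, if necessary, so that $\xi_N\langle\hat x,v_N\rangle\ge0$. Then

$$\|\hat x-x^\star\|\ge|\langle\hat x,v_N\rangle+\xi_N|\ge|\xi_N|.$$

By (13b) and Lemma 2, a single $f\in\mathcal F$ with minimizer $x^\star$ agrees with every answer. The algorithm is deterministic, so it produces this same output on $f$. ∎

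**Discussion.** The hard function in [5] is fixed in advance up to a rotation, and each gradient discloses at most one new direction. The obstacle here is that Lemma 2 enforces the sector bound through pieces with $s<1$. Wherever such a piece alone is active, the gradient of $f$ has a component along $T_k$, which points to the minimizer. The margin $(1-s)^2\eta_{k-1}$ in (13b) leaves room to replace the slope $p$ by $p+(1-s)w_k$, which discloses only $v_k$.

## 6 Matching the bounds

We now prove Theorem 3. Note that $r^2=(a+b)r+a$ and $\frac{L-m}{L+m}=\frac1{1+2b}$. Thus $\rho=\frac1{1+\bar r}$ with $\bar r:=\max\{r,2b\}$. Moreover, $r\ge2b$ if and only if $a(1+2b)\ge2b^2$, which is the condition $\Lambda\le\frac{L^2+m^2}{2m}$.

**A geometric chain.** For $k<N$, take $\xi_k=\rho^k\sqrt{1-\rho^2}$ and $\gamma_k=a(1+1/\bar r)\xi_k$. Take $\xi_N=\rho^N$. Then $\|T_k\|=\rho^k$. Using $1-\rho^2=\rho^2\bar r(2+\bar r)$, we find

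$$P_k=a\rho^{2k+1},\qquad G_k=\frac{2a}{\bar r}P_k,\qquad\Delta_k=\frac{a(2+\bar r)}{\bar r}P_k,\qquad\eta_k\le\frac{\rho^2}{1-\rho^2}\Delta_k=\frac a{\bar r^2}P_k.$$

The two conditions in (12) now follow from $\bar r\ge2b$ and $\bar r^2\ge(a+b)\bar r+a$, respectively. Proposition 5 gives $\mathcal R_N\ge\rho^N$.

**Duality and part (i).** As in the constructive approach of [17], the algorithm's weights are dual variables of a semidefinite program. Put $R_k^2:=1-\sum_{j<k}\xi_j^2$. Then

$$P_k=\gamma_k\xi_k-aR_k^2,\qquad G_k=\gamma_k^2-2a\gamma_k\xi_k+a^2R_k^2.$$

So $R_N^2$ and the constraints (12) are affine in the matrices

$$Z_k=\begin{bmatrix}\xi_k^2&\xi_k\gamma_k\\\xi_k\gamma_k&\gamma_k^2\end{bmatrix},\qquad k<N.$$

Relax these to arbitrary $Z_k\succeq0$, and maximize $R_N^2$ subject to (12). Give the two constraints multipliers $\tau_k$ and $\alpha_k$, and define the other quantities by (5) with $A_0=0$ and $B_N=1$. Summation by parts shows that the Lagrangian is

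$$R_N^2+\sum_{k<N}(E_kP_k-C_kG_k)=B_0-\sum_{k<N}\operatorname{tr}(M_kZ_k),\qquad M_k:=\begin{bmatrix}B_{k+1}&-F_k/2\\-F_k/2&C_k\end{bmatrix}.$$

By (9), $M_k\succeq0$ is equivalent to (6). The relaxation and the problem in (i) are therefore dual to each other.

The problem in (i) is strictly feasible: take all $\tau_k$ and $\alpha_k$ equal and small. Its feasible set is compact, by (8) and $B_0\ge0$. Hence both problems attain the same optimal value $\nu$. The geometric chain shows that $\nu\ge\rho^{2N}>0$.

At an optimal pair, $\operatorname{tr}(M_kZ_k)=0$. Since $B_{k+1}\ge B_0=\nu>0$, we have $M_k\ne0$, so $Z_k$ has rank at most one. The optimal $Z_k$ thus come from an admissible chain with $\xi_N^2=\nu$. Proposition 5 gives $\mathcal R_N^2\ge\nu$, and (11) gives $\mathcal R_N^2\le\nu$. This proves (i).

**Explicit weights when $r\le2b$.** Take $A_k=\alpha_k=0$, $B_k=(1+2b)^{2k}$ and $\tau_k=4bB_k/a$. Then (5) holds, and $E_k^2=4B_kC_k$ gives (6). Iteration (10) is gradient descent with stepsize $\frac2{L+m}$, and (11) gives $\mathcal R_N\le\rho^N$. This proves (ii) and the gradient descent statement of (iii) in this case.

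**Explicit weights when $r\ge2b$.** Define

$$\varphi(u):=a+(a+b)u-u^2=(r-u)(u+a/r).$$

This function is decreasing on $[a+b,\infty)$, with $\varphi(a+b)=a$ and $\varphi(r)=0$.

Fix $\epsilon\in\{0,1\}$, and start from $B_0=1$ and $A_0=(1-\epsilon)/\vartheta$. At step $k$, let $r_k\in[a+b,r]$ solve $\varphi(r_k)=a\epsilon/B_k$, and take

$$\tau_k=0,\qquad\alpha_k=2r_kB_k/a+aA_k.$$

By (8), $B_k=\epsilon+\vartheta A_k$ for every $k$. Substituting in (8) and (5) gives

$$E_k=\frac{2r_kB_k}a,\qquad B_{k+1}=(1+r_k)^2B_k,\qquad C_k=\frac{r_k^2B_k}{a^2}.$$

So (6) holds.

*The choice $\epsilon=0$ proves (iii).* Here $r_k=r$ and $B_k=\rho^{-2k}$, and the iterates of (7) satisfy (10) for all $k\ge1$. Lemma 4 gives $\|z_k-x^\star\|^2\le\rho^{2k}V_1$. The quantity $V_1$ is at most $\|x_0-x^\star\|^2$ times a constant depending only on $m,L,\Lambda$. Since $\|x^+-x^\star\|\le(1-m/\Lambda)\|x-x^\star\|$,

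$$\|x_{k+1}-x^\star\|\le\rho^2\|x_k-x^\star\|+|1-\beta|\,\|z_{k+1}-x^\star\|.$$

The bound in (iii) follows because $\rho^2<\rho$.

*The choice $\epsilon=1$ proves the upper bound in (ii).* Here $A_0=0$, so (11) gives $\mathcal R_N\le\prod_{k<N}(1+r_k)^{-1}$. Put $u_k:=r_k+\varphi(r_k)/(1+r_k)$. The factorization of $\varphi$ yields

$$r-u_k=(r-r_k)\frac{1-a/r}{1+r_k},\qquad u_k+\frac ar=\Big(r_k+\frac ar\Big)\frac{1+r}{1+r_k}.$$

Since $(1+r)(1-a/r)=1+b$, multiplying these identities gives

$$\varphi(u_k)=\frac{(1+b)\,\varphi(r_k)}{(1+r_k)^2}\ge\varphi(r_{k+1}).$$

Hence $u_k\le r_{k+1}$, and the second identity telescopes. Using $r_0+a/r=r$ and $r^2>a$,

$$\prod_{k<N}\frac{1+r}{1+r_k}\le\frac{r_N+a/r}{r_0+a/r}\le1+\frac a{r^2}<2.$$

Therefore $\mathcal R_N<2\rho^N$. This completes the proof of Theorem 3. ∎

## 7 Concluding remarks

For strongly convex functions with separate sector and slope bounds, the three inequalities (4) determine the best possible worst-case performance at every horizon. Once they are used optimally, nonlinear updates, function values and richer multipliers give no improvement. Since the hard functions have $f(x^\star)=0$, knowing the optimal value does not help either.

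The lower bound concerns deterministic algorithms in dimension at least $2N+1$. We have not treated randomized algorithms, or a strong convexity constant smaller than the lower sector bound.

## References

[1] L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. *American Control Conference*, 2020. arXiv:1904.09046.

[2] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1):57–95, 2016.

[3] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2(1):49–54, 2018.

[4] C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 59(6):4615–4645, 2021.

[5] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68:101590, 2022.

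[6] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 199:557–594, 2023.

[7] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

[8] P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611, 2026.

[9] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

[10] D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

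[13] B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 15:445–447, 1964.

[17] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184:183–220, 2020.
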